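# Shortest Confidence Intervals in Nonparametric Heteroscedastic Regression with Smooth Error Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a confidence interval for a regression function at a point can be shortened when the error moments vary smoothly with the design point. The intervals must have equal-tailed asymptotic coverage, uniformly over known Hölder classes and moment bounds. The error law is unknown.

For $q$ smooth moments and error laws with more than $q$ support points we find the exact optimal asymptotic length. One data-driven interval attains it at all these laws, and an explicit criterion tells when kernel smoothing is optimal. If all moments are smoother than the regression function and the errors have an exponential moment, the classical rate $n^{-s/(2s+1)}$ can be beaten exactly when the Fisher information is infinite.

For bounded errors with geometric bounds on the Hölder constants of the moments, the optimal rate is $(n\log^2n)^{-s/(2s+1)}$ at densities of bounded variation that are bounded below on their supporting interval. Smooth error quantiles can gain a power of $n$. In that case we find the optimal rate, up to logarithms, for every log-concave scale model.

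## 1 Introduction

We study the regression model
$$Y_i=m(x_i)+\epsilon_i,\qquad x_i=i/n,\quad 1\le i\le n, \tag{1.1}$$
with independent errors. The law of $\epsilon_i$ is $F_{x_i}$, where $(F_x)_{0\le x\le 1}$ is an unknown family of distributions with mean zero and moments $\mu_j(x)$.

Fix $x_0\in(0,1)$ and $\alpha\in(0,1)$, and put $z=\Phi^{-1}(1-\alpha/2)$. An interval $I_n=[T_n^-,T_n^+]$ is called *honest* over a class of models if
$$\limsup_n\sup_P P\{m(x_0)<T_n^-\}\le\frac\alpha2,\qquad \limsup_n\sup_P P\{m(x_0)>T_n^+\}\le\frac\alpha2 , \tag{1.2}$$
where $P$ ranges over the class. For $s>0$ and $l=\lceil s\rceil-1$ let
$$[f]_s=\sup_{x\ne y}\frac{|f^{(l)}(x)-f^{(l)}(y)|}{|x-y|^{s-l}} .$$
We always assume
$$|m|\le M,\qquad [m]_s\le L, \tag{1.3}$$
with known positive $s,L,M$, and write $\rho=s/(2s+1)$. Some such knowledge is needed, since honest intervals cannot adapt to the smoothness of $m$ (Low, 1997).

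The standard honest interval is centred at a kernel estimator. Its half-length is the maximal bias plus $z$ standard deviations. The best kernel and bandwidth give the asymptotic length $2\omega_0n^{-\rho}$, where
$$\omega_0=c_sL^{1/(2s+1)}\bigl(z^2\mu_2(x_0)\bigr)^{\rho},\qquad c_s=\sup\Bigl\{f(0):[f]_s\le1,\ \int_{\mathbb R}f^2\le1\Bigr\}. \tag{1.4}$$
The optimality theory behind this construction is due to Donoho & Low (1992), Donoho (1994) and Armstrong & Kolesár (2018, 2020). Its lower bounds are derived at normal errors.

Sommerfeld (1997) assumes that $\mu_2,\mu_3,\mu_4$ are smooth functions of $x$ and inserts smoothed estimates of them into Bunke's moment-oriented bootstrap. The aim is to improve on the wild bootstrap intervals of Härdle & Marron (1991). The moments serve there only to calibrate an interval around a linear smoother. They play the same role in the work on coverage accuracy by Neumann (1995) and Calonico, Cattaneo & Farrell (2022).

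In the present paper we ask what smoothness of the error moments is worth when every interval is allowed to compete. It turns out to change the length at first order. If $\mu_j$ is smoother than $m$, the difference between a narrow and a wide local estimate of $\mu_j$ is almost pure noise. For non-normal errors this noise can be correlated with the noise of the kernel estimator, and so can be used to cancel part of it.

Theorem 4.1 gives the exact optimal constant for finitely many smooth moments, including the critical case in which they are exactly as smooth as $m$. Theorems 4.2 and 4.3 treat smoothness of all moments, and Theorem 4.4 treats smooth quantile curves. For uniformly distributed errors, and in the classes defined below, the results read as follows.

| Smoother than $m$ | Shortest honest length |
|---|---|
| nothing | $2\omega_0n^{-\rho}$ |
| $\mu_2,\mu_3,\mu_4$ | $2\omega_0(10n/3)^{-\rho}$ |
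| all moments, with geometric constants | of order $(n\log^2n)^{-\rho}$ |
| all quantile curves, of order $r>s$ | $n^{-s/(s+1)}+n^{-r/(2r+1)}$, up to logarithms |

"Shortest" refers to bounds on the length that hold with probability tending to one. The lower bounds hold already at $m=0$ with identically distributed errors. None of our intervals uses knowledge of the error law. They are asymptotic constructions, and we make no claim about small samples.

Several ingredients are known. In parametric regression, the gain from constant higher moments was studied by Chamberlain (1987), Newey (1988) and Im & Schmidt (2008). We use the control variates of the last paper. The information carried by polynomials of a given degree is due to Kagan (1976).

In nonparametric regression, Fisher information appears in Efromovich (1996) for known families, and in Linton & Xiao (2007) for an unknown regular density of errors independent of the design. Faster estimation rates under assumed boundary behaviour of the errors were obtained by Müller & Wefelmeyer (2010) and Jirak, Meister & Reiß (2014). Compton & Valiant (2025) study adaptation to the Hellinger modulus in location problems. These works concern estimation. Here coverage must hold uniformly over laws that need have no density and whose shape may change with $x$.

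## 2 Estimation of the error moments

Fix $q\in\{1,2,\dots,\infty\}$ and positive numbers $r_j,L_j,M_j$. The class $\mathcal M_q$ consists of the models satisfying (1.3) and
$$[\mu_j]_{r_j}\le L_j,\qquad \sup_x\mu_{2j}(x)\le M_j\qquad\text{for all integers }2\le j\le 2q. \tag{2.1}$$
For finite $q$ we take $r_j<s$ when $j>q$. Thus the moments beyond the $q$-th need only an arbitrarily weak Hölder condition. Sommerfeld's setting, with three smooth moment functions and continuity up to the eighth moment, corresponds to $q=4$.

We write $\mathcal B$ for the class $\mathcal M_\infty$ with
$$r_j=r>s,\qquad L_j=A^j\ \ (A>1),\qquad M_j=1 .$$
The last condition says that $|\epsilon_i|\le1$.

Let $\lambda=n^{-1/(4s+2)}$. On the *side window* $W'=[x_0+\lambda,x_0+2\lambda]$ fit a polynomial of degree less than $s$ by least squares. Let $\tilde F$ be the empirical distribution of the residuals and $\tilde\mu_j$ its moments. Note that $\tilde\mu_1=0$. Put $\kappa_j=\min(1,s,r_j)$ for $j\ge2$, and $\kappa_1=1$.

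**Lemma 2.1** *Uniformly over $\mathcal M_q$, for each $2\le j\le2q$,*
$$\tilde\mu_j-\mu_j(x_0)=O_P(\lambda^{\kappa_j}).$$
*For $\mathcal B$ there is a constant $B$ such that $\sup_jB^{-j}|\tilde\mu_j-\mu_j(x_0)|=O_P(\lambda^\kappa)$ uniformly, where $\kappa=\min(1,s)$.*

For a centred law $F$ with moments $\mu_j$ define
$$v_1(y)=y,\qquad v_j(y)=y^j-\mu_j-j\mu_{j-1}y\quad(j\ge2).$$
These are the influence functions of the mean and of the central moments. Let $\Sigma(F)$ be their covariance matrix under $F$, restricted to the indices in use, and put $\tilde\Sigma=\Sigma(\tilde F)$.

Since $Ev_j'=0$ for $j\ge2$, a polynomial $\psi=\sum_{j\le q}a_jy^j$ with $E\psi'=1$ satisfies $\psi-E\psi=v_1+\sum_{j\ge2}a_jv_j$. The polynomial information $J_q(F)\in(0,\infty]$ is therefore given by either side of
$$\frac1{J_q(F)}=\inf_{\deg\psi\le q,\ E\psi'=1}\operatorname{Var}_F\psi=\inf_a\operatorname{Var}_F\Bigl(v_1+\sum_{j=2}^qa_jv_j\Bigr). \tag{2.2}$$

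## 3 Coverage of moment-corrected confidence intervals

For a compactly supported $K\in L^2(\mathbb R)$ we use the Gasser–Müller weights
$$w_i(K,h)=\frac1h\int_{(i-1)/n}^{i/n}K\Bigl(\frac{x-x_0}h\Bigr)dx .$$
They satisfy $\sum|w_i|\le\|K\|_1$ and $\sum w_i^2\le\|K\|_2^2/(nh)$.

On the *main window* $W=[x_0-g,x_0+g]$, with $g<\lambda$, fit another least squares polynomial of degree less than $s$. Denote its residuals by $e_i$, and put $\zeta_{i1}=\epsilon_i$ and, for $j\ge2$,
$$U_{ij}=e_i^j-j\tilde\mu_{j-1}e_i,\qquad \zeta_{ij}=\epsilon_i^j-\mu_j(x_i)-j\mu_{j-1}(x_0)\epsilon_i .$$
The next lemma shows that the error of the fit affects $U_{ij}$ only at second order.

**Lemma 3.1** *Let $h\le g<\lambda$ and $nh\to\infty$. Let $w_i$ be nonrandom weights that vanish outside $W$, with $\sum|w_i|=O(1)$ and $\sum w_i^2=O(1/(nh))$. Put $D=g^s+(nh)^{-1/2}$. Uniformly over $\mathcal M_q$, for each $2\le j\le q$,*
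$$\sum_iw_iU_{ij}=\sum_iw_i\mu_j(x_i)+\sum_iw_i\zeta_{ij}+R_j,\qquad R_j=O_P(D^2+D\lambda^{\kappa_{j-1}}).$$
*For $\mathcal B$ and large enough $B$, $\sup_jB^{-j}|R_j|=O_P(D^2+D\lambda^\kappa)$ uniformly.*

Only the moments that are at least as smooth as $m$ will be used. Let
$$\mathcal A=\{1\}\cup\{2\le j\le q:r_j\ge s\},\qquad \Lambda_1=L,\qquad \Lambda_j=\begin{cases}L_j,&r_j=s,\\0,&r_j>s,\end{cases}$$
and put $r_1=s$. A vector $K=(K_j)_{j\in\mathcal A}$ of compactly supported $L^2$ functions, only finitely many of them nonzero, is *admissible* if

- $\int K_1\pi=\pi(0)$ for all polynomials $\pi$ of degree less than $s$;
- $\int K_j\pi=0$ for $j\ge2$ and all polynomials $\pi$ of degree less than $r_j$.

Its maximal bias and its standard deviation are
$$b(K)=\sup\Bigl\{\int K^\top f-f_1(0):[f_j]_s\le\Lambda_j\Bigr\},\qquad \|K\|_\Sigma=\Bigl(\int K^\top\Sigma K\Bigr)^{1/2}.$$
Taylor's formula shows that $b(K)<\infty$.

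Let $K$ be supported in $[-R,R]$. Take $h=n^{-1/(2s+1)}$ and $g=(R+1)h$; the constant in the bandwidth is absorbed in $K$. For $\eta>0$ define
$$\hat m_K=\sum_iw_i(K_1,h)Y_i+\sum_{j\in\mathcal A\setminus\{1\}}\sum_iw_i(K_j,h)U_{ij},$$
$$I_n(K,\eta)=\hat m_K\pm n^{-\rho}\bigl(b(K)+z\|K\|_{\tilde\Sigma}+\eta\bigr). \tag{3.1}$$

**Proposition 3.1** *Fix an admissible $K$ and $\eta>0$, and write $\Sigma=\Sigma(F_{x_0})$. There is a random variable $Z_n$, a function of the errors in $W$ alone, such that uniformly over $\mathcal M_q$*
$$P\Bigl\{\bigl|n^\rho(\hat m_K-m(x_0))-Z_n\bigr|+z\bigl|\|K\|_{\tilde\Sigma}-\|K\|_\Sigma\bigr|>b(K)+\eta/2\Bigr\}\to0, \tag{3.2}$$
$$P\{\pm Z_n>z\|K\|_\Sigma+\eta/2\}\le\alpha/2+o(1). \tag{3.3}$$
*In particular, $I_n(K,\eta)$ is honest.*

The best kernel is found from a vector version of Donoho's modulus problem. Let $\Sigma$ be a positive definite matrix indexed by a finite subset of $\mathcal A$ that contains 1. Define
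$$\omega(\Sigma)=\sup\Bigl\{f_1(0):[f_j]_s\le\Lambda_j,\ \int_{\mathbb R}f^\top\Sigma^{-1}f\le z^2\Bigr\}. \tag{3.4}$$
A component with $\Lambda_j=0$ is a square integrable polynomial, and hence zero.

**Lemma 3.2** *The supremum in (3.4) is attained, and it is approached by compactly supported $f$. Moreover*
$$\omega(\Sigma)=\inf_K\{b(K)+z\|K\|_\Sigma\}, \tag{3.5}$$
*where $K$ runs over the admissible vectors with the same index set.*

If $\Lambda_j=0$ for all indices $j\ge2$, rescaling $f_1$ gives
$$\omega(\Sigma)=c_sL^{1/(2s+1)}\bigl(z^2/(\Sigma^{-1})_{11}\bigr)^\rho . \tag{3.6}$$

## 4 Data-driven intervals of shortest length

For each finite index set and each rational positive definite $\Sigma$, take a minimizing sequence in (3.5). Pair each of these kernels with each rational $\eta>0$, and enumerate the pairs as $(K^{(k)},\eta_k)$. Choose $k_n\to\infty$ so slowly that, uniformly over $\mathcal M_q$:

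- the probabilities (3.2), summed over $k\le k_n$, tend to zero;
- (3.3) holds uniformly in $k\le k_n$;
- the main windows for $k\le k_n$ are disjoint from $W'$.

Proposition 3.1 makes this possible, and the choice depends only on the class and on $\alpha$. Let $\hat I_n$ be the shortest of the intervals $I_n(K^{(k)},\eta_k)$, $k\le k_n$, with ties resolved by the smallest $k$.

We write $P_F$ for the model with $m=0$ and $F_x=F$ for all $x$. Our main theorem follows.

**Theorem 4.1** *Let $q$ be finite.*

*(a) The interval $\hat I_n$ is honest over $\mathcal M_q$. At every model in $\mathcal M_q$ for which $F=F_{x_0}$ has more than $q$ support points,*
$$n^\rho|\hat I_n|\le2\omega(\Sigma(F))+o_P(1).$$

*(b) Let $F$ be a centred law with more than $q$ support points and $\int y^{2j}dF<M_j$ for $2\le j\le2q$. For every interval $I_n$ that is honest over $\mathcal M_q$ and every $\ell<\omega(\Sigma(F))$,*
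$$\liminf_nP_F\{T_n^+\ge\ell n^{-\rho}\}>\tfrac12,\qquad\liminf_nP_F\{T_n^-\le-\ell n^{-\rho}\}>\tfrac12 .$$
*Hence $\liminf_nP_F\{n^\rho|I_n|\ge2\ell\}>0$.*

Here $\Sigma(F)$ is indexed by $\mathcal A$. Moments that are rougher than $m$ therefore contribute nothing. The next statement says exactly when the others contribute.

**Corollary 4.1** *Let $q$ be finite and let $F=F_{x_0}$ have more than $q$ support points. Then $\omega(\Sigma(F))\le\omega_0$, with equality if and only if*
$$L\,|\mu_{j+1}-j\mu_{j-1}\mu_2|\le\Lambda_j\,\mu_2\qquad\text{for all }j\in\mathcal A\setminus\{1\}, \tag{4.1}$$
*where the moments are those of $F$. If $r_2,\dots,r_q>s$, then $\omega(\Sigma(F))=\omega_0\,(\mu_2J_q(F))^{-\rho}$.*

For example, suppose that $m$ and the variance function have the same order of smoothness. Kernel smoothing is then inefficient as soon as $L|\mu_3|>L_2\mu_2$.

If $q=4$ and $r_2,r_3,r_4>s$, it is efficient only when the first five moments of $F$ are those of a normal law. Expansion in Laguerre polynomials gives $\mu_2J_q=q$ for centred exponential errors, so the gain then equals that of a fourfold sample size. Legendre polynomials give $\mu_2J_4=10/3$ for uniform errors.

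We now let all moments be smooth. Let $\mathcal J(F)=\int p'^2/p$ if $F$ has an absolutely continuous density $p$, and $\mathcal J(F)=\infty$ otherwise. Put
$$\omega_\infty(F)=c_sL^{1/(2s+1)}\bigl(z^2/\mathcal J(F)\bigr)^\rho .$$

**Theorem 4.2** *Let $q=\infty$ and $r_j>s$ for all $j\ge2$. Then $\hat I_n$ is honest over $\mathcal M_\infty$. Let $F$ satisfy $\int e^{c|y|}dF<\infty$ for some $c>0$.*

*(a) At every model in $\mathcal M_\infty$ with $F_{x_0}=F$ we have $n^\rho|\hat I_n|\le2\omega_\infty(F)+o_P(1)$.*

*(b) If $P_F\in\mathcal M_\infty$ and $\mathcal J(F)<\infty$, the conclusions of Theorem 4.1(b) hold for every interval honest over $\mathcal M_\infty$ and every $\ell<\omega_\infty(F)$.*

*Thus an honest interval can have length $o_P(n^{-\rho})$ at such a model $P_F\in\mathcal M_\infty$ if and only if $\mathcal J(F)=\infty$.*

To quantify the gain under infinite information we turn to the class $\mathcal B$. Say that $F$ has *sharp edges* if it has a density of bounded variation that vanishes outside an interval $[y_0,y_1]$ and is bounded away from zero inside it.

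Fix a bounded kernel $K$ on $[-1,1]$ that reproduces polynomials of degree less than $r$. Put
$$h=(n\log^2n)^{-1/(2s+1)},\qquad g=n^{-\beta},\qquad k=\lfloor\gamma\log n\rfloor,$$
with constants $\beta,\gamma>0$ that depend only on the class and are specified in the proof. Let $\hat a=(\hat a_2,\dots,\hat a_k)$ minimize $\tilde V(a)=(1,a)^\top\tilde\Sigma(1,a)$ subject to $\sum|a_j|\le n^\gamma$. Define
$$\hat m=\sum_iw_i(K,h)Y_i+\sum_{j=2}^k\hat a_j\sum_i\bigl(w_i(K,h)-w_i(K,g/2)\bigr)U_{ij},$$
$$I_n^{\mathcal B}=\hat m\pm\Bigl[(1+L\|K\|_1)h^s+\|K\|_2\Bigl(\frac{2(\tilde V(\hat a)+\log^{-2}n)}{\alpha nh}\Bigr)^{1/2}\Bigr].$$

**Theorem 4.3** *(a) The interval $I_n^{\mathcal B}$ is honest over $\mathcal B$. At every model in $\mathcal B$ for which $F_{x_0}$ has sharp edges there is a constant $C$ with*
$$P\{|I_n^{\mathcal B}|\le C(n\log^2n)^{-\rho}\}\to1 .$$

*(b) Let $F$ be centred with sharp edges and $[y_0,y_1]\subset(-1,1)$. There is $c>0$ such that every interval honest over $\mathcal B$ satisfies*
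$$\liminf_nP_F\{|I_n|\ge c(n\log^2n)^{-\rho}\}>0 .$$

At these laws, then, the moment conditions of $\mathcal B$ gain a power of $\log n$ and no more. A power of $n$ can be gained from the quantile curves $Q_\tau(x)=F_x^{-1}(\tau)$. For $r>s$ and $A>0$, let $\mathcal Q$ consist of the models satisfying (1.3), $\mu_2\le M$ and
$$\max([Q_\tau]_s,[Q_\tau]_r)\le A\log\frac1{\tau(1-\tau)},\qquad0<\tau<1 .$$
The logarithm admits scale models with exponential tails.

We now oversmooth, and estimate the bias from a quantile curve of the observations. With $K$ as above and $g=n^{-1/(2r+1)}$ put
$$\hat m_g=\sum_iw_i(K,g)Y_i,\qquad D_gf=\int K(u)f(x_0+gu)\,du-f(x_0).$$
The quantile curves are located by multiscale sign tests, a device used for confidence bands by Dümbgen & Johns (2004). Let
$$t(N,\tau)=(8N\tau(1-\tau)\log n)^{1/2}+3\log n .$$
Let $\mathcal C_\tau$ be the set of $f$ with $[f]_s\le L+2A\log n$ such that, for every $N$ and in every block of $N$ consecutive indices,
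$$\#\{i:Y_i<f(x_i)\}\le N\tau+t(N,\tau),\qquad\#\{i:Y_i\le f(x_i)\}\ge N\tau-t(N,\tau). \tag{4.2}$$
Consider the numbers $\theta$ such that for every $\tau\in\{1/n,\dots,(n-1)/n\}$ some $f\in\mathcal C_\tau$ satisfies
$$|\hat m_g-D_gf-\theta|\le(g^r+n^{-s})\log^2n . \tag{4.3}$$
Let $I_n^{\mathcal Q}$ be their closed convex hull, or $\{0\}$ if there are none.

For a log-concave density $p$ define $\delta_n$ by
$$n\,\delta_n^{1/s}H^2(\delta_n)=1,\qquad H^2(t)=\int\bigl(\sqrt{p(y+t)}-\sqrt{p(y)}\bigr)^2dy .$$

**Theorem 4.4** *The coverage probability of $I_n^{\mathcal Q}$ tends to one uniformly over $\mathcal Q$. Let $F$ be a centred law with a log-concave density, and put $\ell_n=\delta_n+n^{-r/(2r+1)}$.*

*(a) At every model in $\mathcal Q$ of the form $\epsilon_i=\sigma(x_i)\eta_i$, with $\sigma>0$ and $\eta_i\sim F$, there is a constant $C$ with*
$$P\{|I_n^{\mathcal Q}|\le C\ell_n(\log n)^{2s+2}\}\to1 .$$

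*(b) If $F$ has variance less than $M$, there is $c>0$ such that every interval honest over $\mathcal Q$ satisfies $\liminf_nP_F\{|I_n|\ge c\ell_n\}>0$.*

For uniform and exponential errors $H^2(t)\asymp t$ near zero, so that $\delta_n\asymp n^{-s/(s+1)}$.

The restriction to equal tails affects only constants. An interval with total error probability $\alpha<1/2$ satisfies (1.2) with $2\alpha$ in place of $\alpha$. All our lower bounds therefore apply to it, with $\Phi^{-1}(1-\alpha)$ in place of $z$.

## 5 Proofs

Constants $c,C$ may change from line to line, and $n$ is taken sufficiently large.

### Proof of lemma 2.1

Write the residuals in $W'$ as $\epsilon_i+d_i$, and let $d^*=\max|d_i|$. Since $(n\lambda)^{-1/2}\le\lambda^s$, Lemma 6.1(b) gives $d^*=O_P(\lambda^s)$. The difference $\tilde\mu_j-\mu_j(x_0)$ is the sum of the averages over $W'$ of
$$(\epsilon_i+d_i)^j-\epsilon_i^j,\qquad\epsilon_i^j-\mu_j(x_i),\qquad\mu_j(x_i)-\mu_j(x_0).$$
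On $\{d^*\le1\}$ the first expression is at most $j(1+|\epsilon_i|)^{j-1}d^*$ in absolute value. The second average is centred, with variance at most $CM_j/(n\lambda)$. The third is $O(\lambda^{\min(r_j,1)})$ by Lemma 6.1(a). This proves the first claim.

In $\mathcal B$, the first and third averages are bounded by $j2^{j-1}d^*$ and $CA^j\lambda^\kappa$. For the second averages $X_j$ use
$$E\sup_j2^{-j}|X_j|\le\sum_j2^{-j}(EX_j^2)^{1/2}. \tag{5.1}$$
∎

### Proof of lemma 3.1

Write $e_i=\epsilon_i+d_i$. Direct substitution gives
$$\begin{aligned}R_j={}&\sum_iw_i\bigl(e_i^j-\epsilon_i^j-j\epsilon_i^{j-1}d_i\bigr)+j\sum_iw_i\bigl(\epsilon_i^{j-1}-\mu_{j-1}(x_i)\bigr)d_i\\&+j\sum_iw_i\bigl(\mu_{j-1}(x_i)-\tilde\mu_{j-1}\bigr)d_i+j\bigl(\mu_{j-1}(x_0)-\tilde\mu_{j-1}\bigr)\sum_iw_i\epsilon_i .\end{aligned}$$
By Lemma 6.1(b), $d^*=\max_W|d_i|=O_P(D)$. On $\{d^*\le1\}$ the first sum is bounded by
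$$j^2d^{*2}\sum_i|w_i|(1+|\epsilon_i|)^{j-2}=O_P(D^2).$$

In the second sum insert the representation of $d_i$ from Lemma 6.1(b). This produces finitely many terms. Each is a factor of order $O_P(D)$ times a centred sum with nonrandom coefficients and variance $O(1/(nh))$. So the second sum is $O_P(D^2)$.

The last two terms are $O_P(D\lambda^{\kappa_{j-1}})$, by Lemmas 2.1 and 6.1(a) and $g<\lambda$.

In $\mathcal B$ the deterministic factors in these bounds grow at most geometrically in $j$, and $d^*$ does not depend on $j$. The centred sums are controlled simultaneously by (5.1), and the $\tilde\mu_j$ by the second part of Lemma 2.1. ∎

### Proof of proposition 3.1

Here $h^s=(nh)^{-1/2}=n^{-\rho}$, so the remainders of Lemma 3.1 are $o_P(n^{-\rho})$. Put
$$Z_n=(nh)^{1/2}\sum_i\sum_{j\in\mathcal A}w_i(K_j,h)\zeta_{ij}.$$
By Lemma 6.1(a), for $j\in\mathcal A\setminus\{1\}$,
$$\sum_iw_i(K_j,h)\mu_j(x_i)=\int K_j(u)\mu_j(x_0+hu)\,du+O(n^{-\min(s,1)}),$$
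and the same holds for $K_1$ and $m$. The error is $o(n^{-\rho})$.

If $r_j>s$, admissibility and Taylor's formula make the integral $O(h^{r_j})=o(h^s)$. For the remaining components put $f_1(u)=h^{-s}m(x_0+hu)$ and $f_j(u)=h^{-s}\mu_j(x_0+hu)$. They satisfy $[f_j]_s\le\Lambda_j$ on $[-R,R]$. They extend to $\mathbb R$ with the same seminorm if the derivative of order $\lceil s\rceil-1$ is continued by constants. Hence
$$|n^\rho(\hat m_K-m(x_0))-Z_n|\le b(K)+o_P(1).$$
The entries of $\Sigma$ are polynomials in moments of order at most $2q$, so Lemma 2.1 yields (3.2).

For (3.3) it suffices to consider sequences of models along which the relevant bounded moments $\mu_j(x_0)$ converge. Let $\Sigma_*$ be the limit of $\Sigma$. By (2.1), the covariance matrices of $(\zeta_{ij})_j$ tend to $\Sigma_*$ uniformly on $W$, and the fourth moments of the $\zeta_{ij}$ are bounded.

Cell averages of an $L^2$ function converge to it in $L^2$, and its square has uniformly small integral over short intervals. Therefore
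$$nh\sum_iw_i(K_j,h)w_i(K_l,h)\to\int K_jK_l,\qquad nh\max_iw_i(K_j,h)^2\to0 .$$
Lyapunov's theorem gives $Z_n\Rightarrow N(0,\|K\|^2_{\Sigma_*})$; if the limiting variance is zero, Chebyshev's inequality gives the same. As $\eta>0$, (3.3) follows in both cases.

Outside the event in (3.2), a miss on one side implies the corresponding event in (3.3). ∎

### Proof of lemma 3.2

Write $\|f\|^2=\int f^\top\Sigma^{-1}f$. For feasible $f$ and admissible $K$, symmetry of the constraints and the Cauchy–Schwarz inequality give
$$f_1(0)\le b(K)+\int K^\top f\le b(K)+z\|K\|_\Sigma .$$

For the converse, let $C_R$ be the convex symmetric set of vector functions on $[-R,R]$ such that $[f_j]_s\le\Lambda_j$ if $r_j=s$, and $f_j$ is a polynomial of degree less than $r_j$ if $r_j>s$. Put
$$\omega_R=\sup\{f_1(0):f\in C_R,\ \|f\|\le z\},$$
with the norm taken over $[-R,R]$. This is finite by Lemma 6.1(a). The convex sets
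$$\{(f,t):f\in C_R,\ t\le f_1(0)\},\qquad\{(f,t):\|f\|<z,\ t>\omega_R\}$$
are disjoint, and the second is open in $L^2\times\mathbb R$. A nonzero functional $\theta t-\int K^\top f$, with $\theta\ge0$, separates them. Thus
$$\theta f_1(0)-\int K^\top f\le\theta\omega_R-z\|K\|_\Sigma\qquad(f\in C_R).$$
Taking $f=0$ shows that $\theta>0$, and we normalize $\theta=1$. The set $C_R$ contains all multiples of the polynomials that occur in the definition of admissibility. So $K$ is admissible, and $b(K)+z\|K\|_\Sigma\le\omega_R$.

The numbers $\omega_R$ decrease in $R$ and are at least $\omega(\Sigma)$. By Lemma 6.1(a) and the Arzelà–Ascoli theorem, a subsequence of near-maximizers converges locally uniformly as $R\to\infty$. The limit $f$ keeps the seminorm constraints and has $\|f\|\le z$ on $\mathbb R$. Its polynomial components therefore vanish. So $f$ is feasible in (3.4), and $f_1(0)=\lim\omega_R$. This proves (3.5) and attainment.

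Finally, a feasible $f$ has bounded derivatives of all orders less than $s$, again by Lemma 6.1(a). Let $\chi$ be smooth and compactly supported, with $0\le\chi\le1=\chi(0)$. Leibniz's rule gives
$$[\chi(\cdot/R)f_j]_s\le[f_j]_s+o(1)\qquad(R\to\infty).$$
The cutoff does not increase $\|f\|$ and preserves zero components. Multiplication by a constant slightly below one restores feasibility. ∎

### Proof of theorem 4.1

(a) The selected index depends only on the data in $W'$. It is therefore independent of the variables $Z_n$ belonging to $k\le k_n$. Discard the union of the events (3.2), condition on the index and apply (3.3). This proves honesty, also for $q=\infty$.

For each fixed $k$, Lemma 2.1 gives
$$\tfrac12n^\rho|\hat I_n|\le b(K^{(k)})+z\|K^{(k)}\|_{\Sigma(F)}+\eta_k+o_P(1).$$
For $t>0$ choose a rational positive definite matrix between $\Sigma(F)$ and $\Sigma(F)+t\,\mathrm{Id}$. By (3.5), $\omega$ is monotone in its argument, so the construction of the list yields
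$$\tfrac12n^\rho|\hat I_n|\le\omega(\Sigma(F)+t\,\mathrm{Id})+o_P(1). \tag{5.2}$$
A nonconstant polynomial of degree at most $q$ is not constant on the support of $F$. Hence $\Sigma(F)$ is positive definite. By (3.5), $\omega(\Sigma(F)+t\,\mathrm{Id})\le(1+Ct)^{1/2}\omega(\Sigma(F))$. Let $t\downarrow0$.

(b) By Lemma 3.2 there is a compactly supported feasible $f$ with $\|f\|<z$ and $f_1(0)>\max(\ell,0)$. We construct a model that realizes this perturbation of the mean and the central moments exactly.

Let $v=(v_j)_{j\in\mathcal A}$ and
$$\varphi(y)=v(y)1\{|y|\le T\}-E_F\bigl[v(\epsilon)1\{|\epsilon|\le T\}\bigr].$$
For small vectors $a$, $G_a=(1+a^\top\varphi)F$ is a probability law. Its mean and central moments are polynomials in $a$. The map from $a$ to the mean and the central moments indexed by $\mathcal A$ has Jacobian $\Gamma=E_Fv\varphi^\top$ at zero. This matrix is symmetric. Both $\Gamma$ and $\operatorname{Cov}_F\varphi$ tend to $\Sigma(F)$ as $T\to\infty$. Fix $T$ so large that $\Gamma$ is invertible and
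$$\delta^2:=\int f^\top\Gamma^{-1}(\operatorname{Cov}_F\varphi)\Gamma^{-1}f<z^2 .$$
The inverse function theorem gives a smooth map $a(t)=\Gamma^{-1}t+O(|t|^2)$ such that $G_{a(t)}$ has mean $t_1$ and central moments $\mu_j+t_j$ for $j\in\mathcal A\setminus\{1\}$.

With $h=n^{-1/(2s+1)}$, let the observation at $x$ have law $G_{a(t(x))}$, where
$$t(x)=h^sf\bigl((x-x_0)/h\bigr).$$
Call this model $P_n$. It belongs to $\mathcal M_q$, for the following reasons.

- The function $m=t_1$, and the $\mu_j$ with $r_j=s$, have seminorms at most $\Lambda_j$.
- The $\mu_j$ with $r_j>s$ are constant.
- If $r_j<s$, then $\mu_j(x)=\Psi_j(t(x))$ with $\Psi_j$ smooth. The function $\Psi_j(h^sf)-\Psi_j(0)$ has fixed compact support and $C^s$ norm $O(h^s)$. Hence $[\mu_j]_{r_j}=O(h^{s-r_j})\to0$.
- The bounds on $|m|$ and on $\mu_{2j}$ hold by continuity.

The vectors $a_i=a(t(x_i))$ tend to zero uniformly, $\varphi$ is bounded, and $\sum a_i^\top(\operatorname{Cov}_F\varphi)a_i\to\delta^2$. Expanding the logarithm gives, under $P_F$,
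$$\log\frac{dP_n}{dP_F}=\sum_i\log\bigl(1+a_i^\top\varphi(Y_i)\bigr)\Rightarrow N(-\delta^2/2,\delta^2). \tag{5.3}$$

Under $P_n$ we have $m(x_0)>\ell n^{-\rho}$. Honesty therefore gives $P_n\{T_n^+<\ell n^{-\rho}\}\le\alpha/2+o(1)$. The Neyman–Pearson lemma and (5.3) imply
$$\limsup_nP_F\{T_n^+<\ell n^{-\rho}\}\le\Phi(\delta-z)<\tfrac12 .$$
For $T_n^-$ replace $f$ by $-f$. ∎

### Proof of corollary 4.1

Write $f=(f_1,f_*)$ and
$$\beta_j=\Sigma_{1j}/\Sigma_{11}=(\mu_{j+1}-j\mu_{j-1}\mu_2)/\mu_2 .$$
If $S$ is the Schur complement of $\Sigma_{11}$, then
$$f^\top\Sigma^{-1}f=f_1^2/\mu_2+(f_*-\beta f_1)^\top S^{-1}(f_*-\beta f_1).$$
Thus the first component of a feasible $f$ is feasible for the scalar problem with value $\omega_0$, and $\omega\le\omega_0$. Under (4.1), every feasible scalar $f_1$ extends to the feasible vector $(f_1,\beta f_1)$, so equality holds.

Conversely, suppose that $\omega=\omega_0$ and let $f$ be a maximizer. Since (1.4) is strictly increasing in $L$ and in $z$, we must have $[f_1]_s=L$ and $\int f_1^2=z^2\mu_2$. It follows that $f_*=\beta f_1$, which gives (4.1).

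The last assertion follows from (3.6), because $(\Sigma^{-1})_{11}=J_q(F)$ by (2.2). ∎

### Proof of theorem 4.2

Honesty was proved above. Inequality (5.2) holds for every index set $\{1,\dots,k\}$, even if $\Sigma(F)$ is singular. As $t\downarrow0$,
$$1\big/\bigl((\Sigma(F)+t\,\mathrm{Id})^{-1}\bigr)_{11}=\inf_a\,(1,a)^\top(\Sigma(F)+t\,\mathrm{Id})(1,a)\ \downarrow\ 1/J_k(F).$$
By Lemma 6.3, $\sup_kJ_k(F)\ge\mathcal J(F)$. So (3.6) proves (a).

For (b), choose a compactly supported scalar $f$ with $[f]_s\le L$, $f(0)>\max(\ell,0)$ and $\delta^2:=\mathcal J(F)\int f^2<z^2$. Keep $F_x=F$ and put $m(x)=h^sf((x-x_0)/h)$ with $h=n^{-1/(2s+1)}$. This model belongs to $\mathcal M_\infty$.

We have $\max|m(x_i)|\to0$ and $\sum m(x_i)^2\to\int f^2$. For a location family with finite Fisher information, these two conditions imply (5.3) (Hájek & Šidák, 1967, Chapter VI). The proof ends as that of Theorem 4.1(b). ∎

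### Proof of theorem 4.3

(a) Choose $\beta\in(1/(4s+2),1/(2s+1))$ so close to the upper end that $\beta r>\rho$ and $\beta s+\kappa/(4s+2)>\rho$. Then $D=O(g^s)$ and, for some $c>0$,
$$g^r+n^{-\min(r,1)}+(ng)^{-1/2}+D^2+D\lambda^\kappa=O(n^{-\rho-c}). \tag{5.4}$$
Apply Lemma 3.1 to $w_i=w_i(K,h)-w_i(K,g/2)$. With
$$Z=\sum_iw_i(K,h)\Bigl(\zeta_{i1}+\sum_{j=2}^k\hat a_j\zeta_{ij}\Bigr)$$
we obtain
$$\begin{aligned}\hat m-m(x_0)={}&Z+\Bigl[\sum_iw_i(K,h)m(x_i)-m(x_0)\Bigr]\\&+\sum_{j=2}^k\hat a_j\Bigl[\sum_iw_i\mu_j(x_i)-\sum_iw_i(K,g/2)\zeta_{ij}+R_j\Bigr].\end{aligned}$$
The first bracket is at most $L\|K\|_1h^s+o(h^s)$ in absolute value. Since $K$ reproduces polynomials of degree less than $r$,
$$\Bigl|\sum_iw_i\mu_j(x_i)\Bigr|\le CA^j(g^r+n^{-\min(r,1)}).$$
By (5.1), Lemma 3.1 and (5.4), the sum over $j$ is thus $O_P(n^\gamma B^kn^{-\rho-c})$ for a suitable $B$. This is $o_P(h^s)$ when $\gamma$ is small.

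Put $V(a)=(1,a)^\top\Sigma(F_{x_0})(1,a)$ and $V_i(a)=\operatorname{Var}(\zeta_{i1}+\sum a_j\zeta_{ij})$. Each entry of the matrices of $\tilde V$, $V$ and $V_i$ is a sum of boundedly many products of at most three moments of order at most $2k$, with coefficients $O(k^2)$. The true moments are bounded by one. By Lemmas 2.1 and 6.1(a), uniformly in $\sum|a_j|\le n^\gamma$ and $x_i\in W$,
$$|\tilde V(a)-V(a)|+|V_i(a)-V(a)|=O_P(n^{2\gamma}k^2B^{2k}\lambda^\kappa)=o_P(\log^{-2}n), \tag{5.5}$$
after decreasing $\gamma$ once more.

Given the data in $W'$, the variable $Z$ is centred. With probability tending to one, its conditional variance is at most $\|K\|_2^2(\tilde V(\hat a)+\log^{-2}n)/(nh)$. All these bounds are uniform over $\mathcal B$, so Chebyshev's inequality proves honesty.

If $F_{x_0}$ has sharp edges, apply Lemma 6.4(a) with degree $\lfloor c'\log n\rfloor$ and small $c'>0$. It gives a permitted vector $a$ with $V(a)\le C\log^{-2}n$. By (5.5), $\tilde V(\hat a)\le C\log^{-2}n$ with probability tending to one. The length is then at most $Ch^s$, since $(nh\log^2n)^{-1/2}=h^s$.

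(b) We match a logarithmic number of moments, as in the lower bounds of Lepski, Nemirovski & Spokoiny (1999). Let $k=\lceil C_1\log n\rceil$, where $C_1$ is so large that $A^kh^r\to\infty$. Take $\pi_\theta$ from Lemma 6.4(b).

For real $\theta=o(k^{-2})$, $G_\theta=(1+\pi_\theta)F$ is a probability law. Its first $k$ moments are those of $\epsilon+\theta$, where $\epsilon\sim F$. Its squared Hellinger distance from $F$ is at most $E\pi_\theta^2\le Ck^2\theta^2$. Its central moments
$$\nu_j(\theta)=\int(y-\theta)^j(1+\pi_\theta(y))\,dF(y)$$
are constant in $\theta$ for $j\le k$.

Every $\nu_j$ is a polynomial in $\theta$. On the complex disc $|\theta|\le k^{-2}$ it is bounded by 2, because there $|y-\theta|\le1$ and $E|\pi_\theta|\le C/k$. Cauchy's inequalities give $|\nu_j^{(l)}|\le C_lk^{2l}$ on the disc of half that radius, uniformly in $j$.

Let $\varphi$ be smooth and supported in $[-1,1]$, with $0\le\varphi\le1=\varphi(0)$. Put $m(x)=ch^s\varphi((x-x_0)/h)$, and let the observation at $x$ have law $G_{m(x)}$.

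As $k^2h^s\to0$, the functions $\nu_j(ch^s\varphi)$ have derivatives up to order $\lceil r\rceil$ that are bounded uniformly in $j$ and $n$. Hence
$$[\mu_j]_r\le Ch^{-r}\le A^j\qquad(j>k).$$
The lower moments are constant, the errors lie in $[-1,1]$, and (1.3) holds for small $c$. So the model belongs to $\mathcal B$.

The squared Hellinger distances sum to at most $Cc^2k^2nh^{2s+1}\le C'c^2$. Lemma 6.2 applies when $c$ is small. ∎

### Proof of theorem 4.4

Let $m_\tau=m+Q_\tau$. We have $P\{Y_i<m_\tau(x_i)\}\le\tau\le P\{Y_i\le m_\tau(x_i)\}$. By comparison with binomial variables and Bernstein's inequality, $m_\tau$ violates a given inequality in (4.2) with probability at most $n^{-4}$. Hence $m_\tau\in\mathcal C_\tau$ for all grid values $\tau$, with probability at least $1-2/n$. Moreover
$$\hat m_g-D_gm_\tau-m(x_0)=\bigl(\hat m_g-m(x_0)-D_gm\bigr)-D_gQ_\tau .$$
The first term is $O_P(g^r+n^{-\min(s,1)})$ and does not depend on $\tau$. The second is $O(g^r\log n)$ uniformly on the grid. So $\theta=m(x_0)$ satisfies (4.3) with probability tending to one, uniformly over $\mathcal Q$.

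(a) The function $\sigma$ is bounded, since $\mu_2\le M$. By Lemma 6.5, $\delta_n$ is well defined and is $O(n^{-\rho})$. As $H^2\le2$, also $\delta_n\ge(2n)^{-s}$.

Apply the second part of that lemma with $\delta=\delta_n$, obtaining $\tau_-,\tau_+,\Delta$ and $\varepsilon$. Here
$$n\Delta\ge n\varepsilon=c\,\delta_n^{-1/s}/\log n\to\infty .$$
We can thus choose a grid value $\tau$ within $\Delta/6$ of the midpoint of $[\tau_-,\tau_+]$. Put $\tau_1=\tau-\Delta/4$ and $\tau_2=\tau+\Delta/4$. Both lie in $(\tau_-,\tau_+)$, so
$$m_\tau-C\delta_n\le m_{\tau_1}\le m_{\tau_2}\le m_\tau+C\delta_n .$$
Let $N=\lceil C_2\log n/\varepsilon\rceil$ with $C_2$ large. By (6.1),
$$t(N,\tau')\le N\Delta/10\qquad\text{for all }\tau'\in[\tau_-,\tau_+].$$
With probability tending to one, $m_{\tau_1}$ and $m_{\tau_2}$ satisfy (4.2) at their own levels. We work on this event.

Let $f\in\mathcal C_\tau$. If $f>m_{\tau_2}$ on a block of $N$ design points, then in that block
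$$\#\{i:Y_i<f(x_i)\}\ge N\tau_2-N\Delta/10>N\tau+N\Delta/10,$$
which contradicts (4.2). In the same way, $f<m_{\tau_1}$ cannot hold on a whole block. By continuity, every subinterval of $[0,1]$ of length $w=(N+1)/n$ contains a point at which $|f-m_\tau|\le C\delta_n$. Note that $w\le C\delta_n^{1/s}\log^2n\to0$.

Given $x\in[0,1]$, choose $\lceil s\rceil$ such points, at least $w$ apart and within $2\lceil s\rceil w$ of $x$. At these points the Taylor polynomial of $f-m_\tau$ about $x$ is bounded by $C(\delta_n+w^s\log n)$. Lagrange interpolation gives a bound of the same order at $x$. Hence
$$\sup_{f\in\mathcal C_\tau}\|f-m_\tau\|_\infty\le C\delta_n(\log n)^{2s+1}.$$
Since $|D_gf|\le(1+\|K\|_1)\|f\|_\infty$, condition (4.3) for this single $\tau$ proves (a).

(b) Let $\varphi$ be as in the preceding proof. First keep $F_x=F$ and take
$$m(x)=c\,\delta_n\varphi((x-x_0)/w),\qquad w=c'\delta_n^{1/s}.$$
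For $c\le1$ the squared Hellinger distances sum to at most $(2nw+1)H^2(\delta_n)=2c'+o(1)$. Choose $c'$ small, and then $c$ so small that $[m]_s\le L$. Lemma 6.2 gives the lower bound $c\delta_n$.

Next let $\chi$ be smooth, with $E_F\chi=1$ and support in a compact interval inside the interior of the support of $F$. Consider
$$Y_i=\eta_i+m(x_i)\chi(\eta_i),\qquad\eta_i\sim F,\qquad m(x)=cg^r\varphi((x-x_0)/g).$$
For small $t$ the map $y\mapsto y+t\chi(y)$ is increasing. Therefore
$$Q_\tau(x)=F^{-1}(\tau)+m(x)\bigl(\chi(F^{-1}(\tau))-1\bigr),$$
and the model belongs to $\mathcal Q$ for small $c$.

The logarithm of the density is concave, and hence Lipschitz on that compact interval. The change of variables formula shows that the density of $\eta+t\chi(\eta)$ is $p\cdot(1+O(t))$ uniformly. The squared Hellinger distances thus sum to at most $Cc^2ng^{2r+1}=Cc^2$. Lemma 6.2 gives the lower bound $cg^r$.

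For each $n$, use whichever alternative has the larger value of $m(x_0)$. ∎

## 6 Some technical lemmas

**Lemma 6.1** *(a) On an interval of length one, the supremum norms of the derivatives of $f$ of order less than $s$ are at most $C_s([f]_s+\|f\|_2)$. So is $[f]_{\min(s,1)}$.*

*(b) Assume (1.3) and bounded error variances. Fit a polynomial of degree less than $s$ by least squares on an interval whose length is of order $g$, where $ng\to\infty$. Let $u_i\in[-1,1]$ be the rescaled design points. The residuals equal $\epsilon_i+d_i$, with*
$$d_i=d_i^0+\sum_{0\le l<s}\xi_lu_i^l,\qquad|d_i^0|\le Cg^s,\qquad E\xi_l^2\le C/(ng),$$
*and the $d_i^0$ are nonrandom.*

**Proof.** For (a), subtract a Taylor polynomial and use the equivalence of norms on polynomials of bounded degree.

In (b) the normalized Gram matrix tends to a positive definite matrix. Each fitted coefficient is therefore a linear form in the observations with weights $O(1/(ng))$. The fit reproduces the Taylor polynomial of $m$. Apply the weights separately to the Taylor remainder and to the errors. ∎

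**Lemma 6.2** *Let $I_n$ be honest over a class containing $P_F$ and models $P_n$ with $m(x_0)=\theta_n>0$. Suppose that the squared Hellinger distances $\int(\sqrt{dG_i}-\sqrt{dF})^2$ between the laws $G_i$ of $Y_i$ under $P_n$ and $F$ sum to at most $(1-\alpha)^2/4$. Then*
$$\liminf_nP_F\{|I_n|\ge\theta_n\}\ge(1-\alpha)/2 .$$

**Proof.** Squared Hellinger distance is subadditive over products, so the total variation distance between $P_n$ and $P_F$ is at most $(1-\alpha)/2$. Hence
$$P_F\{T_n^-\le0,\ T_n^+\ge\theta_n\}\ge1-\alpha-(1-\alpha)/2-o(1).$$
∎

**Lemma 6.3** *If $F$ has an exponential moment, then $\sup_kJ_k(F)\ge\mathcal J(F)$.*

**Proof.** Suppose that $J=\sup_kJ_k(F)$ is finite. Then $(E\psi')^2\le J\,E\psi^2$ for all polynomials $\psi$. By the Riesz representation theorem there is $u\in L^2(F)$ with $Eu^2\le J$ and $E\psi'=E\psi u$.

The functions $tEe^{t\epsilon}$ and $E[e^{t\epsilon}u(\epsilon)]$ are analytic in a strip around the imaginary axis and have the same Taylor series at zero. They therefore agree on that axis. By uniqueness of Fourier transforms, the distributional derivative of the measure $F$ is the finite measure $-uF$.

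Thus $F$ has a density $p$ of bounded variation, and then $p'=-up$ is a function. It follows that $\mathcal J(F)=Eu^2\le J$. ∎

**Lemma 6.4** *Let $F$ have sharp edges $y_0,y_1$, and let $\epsilon\sim F$. The constants below depend only on $F$.*

*(a) For all large $k$ there is a polynomial $\psi$ of degree $k$ with $E\psi'=1$ and $\operatorname{Var}\psi\le Ck^{-2}$, whose coefficients have absolute sum at most $C^k$.*

*(b) For $k\ge1$ there is a polynomial $\pi_\theta$ of degree at most $k$, whose coefficients are real polynomials in $\theta$, such that*
$$E[\pi_\theta(\epsilon)\psi(\epsilon)]=E\psi(\epsilon+\theta)-E\psi(\epsilon)\qquad\text{whenever }\deg\psi\le k .$$
*For complex $|\theta|\le k^{-2}$,*
$$(E|\pi_\theta|^2)^{1/2}\le Ck|\theta|,\qquad\sup_{[y_0,y_1]}|\pi_\theta|\le Ck^2|\theta| .$$

**Proof.** Let $p$ be the density. Its derivative $dp$ is a finite signed measure on $[y_0,y_1]$, and $E\psi'=-\int\psi\,dp$. Map $[y_0,y_1]$ increasingly and affinely onto $u\in[-1,1]$, and let $P_j$ be the Legendre polynomials.

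(a) The Christoffel–Darboux formula gives
$$\psi_k:=\frac1{(k+1)^2}\sum_{j=0}^k(2j+1)P_j(u)=\frac{P_k(u)-P_{k+1}(u)}{(k+1)(1-u)} .$$
Thus $|\psi_k|\le1$, $\psi_k(y_1)=1$, and $\psi_k\to0$ on $[y_0,y_1)$. By dominated convergence $E\psi_k'\to p(y_1-)>0$. Orthogonality gives $E\psi_k^2\le Ck^{-2}$. The three-term recurrence shows that the coefficients grow at most geometrically. Take $\psi=\psi_k/E\psi_k'$.

(b) Let $\deg\psi\le k$. Legendre expansion and the lower bound on $p$ give
$$\sup_{[y_0,y_1]}|\psi|\le Ck\,(E|\psi|^2)^{1/2}.$$
Markov's inequality for polynomials states that $\sup|\psi'|\le Ck^2\sup|\psi|$ on this interval. For $l\ge1$ we obtain
$$|E\psi^{(l)}|=\Bigl|\int\psi^{(l-1)}dp\Bigr|\le Ck\,(Ck^2)^{l-1}(E|\psi|^2)^{1/2}.$$
By Taylor's formula, the functional $\psi\mapsto E\psi(\epsilon+\theta)-E\psi(\epsilon)$ has $L^2(F)$ norm at most $Ck|\theta|$ when $|\theta|\le k^{-2}$. Let $\pi_\theta$ be its representer. Expansion in a real orthonormal basis shows that it depends polynomially on $\theta$. The supremum bound follows from the first display of this part. ∎

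The second half of the last lemma is an instance of the reverse data processing inequality of Pensia, Jog & Loh (2024), which Compton & Valiant (2025) used for location problems. We include the short proof.

**Lemma 6.5** *For a log-concave density, $H$ is continuous and nondecreasing on $[0,\infty)$, and $H(t)\ge H(1)t/2$ for $t\le1$.*

*If $n\ge2$ and $H^2(\delta)\ge1/n$, there is $y$ such that $\tau_-=F(y)$, $\tau_+=F(y+\delta)$ and $\Delta=\tau_+-\tau_-$ satisfy*
$$\Delta\ge\varepsilon,\qquad\Delta^2\ge\varepsilon\,\tau(1-\tau)\quad(\tau_-\le\tau\le\tau_+), \tag{6.1}$$
*where $\varepsilon=cH^2(\delta)/\log n$ and $c>0$ is absolute.*

**Proof.** Translation is continuous in $L^2$. The affinity $1-H^2/2$ is even, and it is log-concave by Prékopa's theorem. This gives monotonicity. The triangle inequality gives $H(1)\le\lceil1/t\rceil H(t)$.

Let $G,G'$ have densities $p_1=p(\cdot+\delta)$ and $p_2=p$. By log-concavity $p_1/p_2$ is nonincreasing. So the sets $S_j=\{p_1\ge(1+2^{-j})p_2\}$ are lower half-lines, up to sets that are null for both laws.

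With $S_{-1}=\emptyset$, the contribution of $S_j\setminus S_{j-1}$ to $H^2(\delta)$ is at most
$$4^{-j}G(S_j)\le16\bigl(\sqrt{G(S_j)}-\sqrt{G'(S_j)}\bigr)^2 .$$
The set $\{p_1\ge p_2\}\setminus S_k$ contributes at most $4^{-k}$. The region $p_2>p_1$ is treated in the same way, with upper half-lines.

Take the least $k$ with $4^{-k}\le1/(4n)$. Then for some $y$ one of the numbers
$$(\sqrt{\tau_+}-\sqrt{\tau_-})^2,\qquad(\sqrt{1-\tau_-}-\sqrt{1-\tau_+})^2$$
is at least $H^2(\delta)/(64(k+1))\ge\varepsilon$. Hence $\Delta>0$ and $\Delta^2\ge\varepsilon\min(\tau_+,1-\tau_-)$. This minimum is at least $\Delta$, and at least $\tau(1-\tau)$ for $\tau\in[\tau_-,\tau_+]$. ∎
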